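# Narrow Bottlenecks: The Number of Relations in a Universal Abstractor

Claude

*Autonomous unpublished manuscript*

**Abstract:** An Abstractor passes on the pairwise relations among its input objects and nothing else. We ask how many relation heads it takes before this bottleneck rules out no task. For $m\ge 3$ objects of dimensions $D_1\ge\dots\ge D_m$, we prove that the number of heads needed to approximate every continuous function uniformly is

$$\max\Big\{D_1^{\frac{m-2}{m-1}},\ \min\big\{D_2,\sqrt{D_1D_3}\big\}\Big\},$$

up to a factor of $4m$. A universal bottleneck can therefore have far lower dimension than its input, and this happens exactly when the third largest object is small compared with the largest. For example, comparing two $D$-dimensional stimuli under an $e$-dimensional cue, with $e\le D$, takes $\Theta(\sqrt{De})$ heads. The upper bounds arrange for one relation to answer the task wherever the others fail to encode the input. The lower bounds are topological, and hold for any depth, network size and numerical precision.

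## 1. Introduction

Suppose that a subject is shown two pictures and a cue, and must compare the pictures by the rule that the cue announces. This task involves three objects, but a relational architecture may only examine them two at a time. The relation between the pictures does not know the rule, and each relation involving the cue sees only one picture. There are two obvious solutions. The pictures can be compared under every possible rule, at a cost of one relation per rule. Alternatively, the relations can copy out the pictures coordinate by coordinate. When rules are plentiful, it seems that the architecture can solve every such task only by ceasing to be a bottleneck.

Restricting a network to pairwise relations is the "relational bottleneck" of Webb et al. (2021) and Kerg et al. (2022). The Abstractor of Altabaa et al. (2023) makes the relations multi-dimensional, with one coordinate per head. That paper calls a task *fully relational* if the relations suffice to solve it. Its approximation theory, extended by Altabaa and Lafferty (2024), describes the relations a head can compute and the functions that can then be computed from them. It leaves open which tasks are fully relational for a given number of heads.

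In this paper we determine how many heads make every continuous task fully relational. In the example, with pictures of dimension $D$ and a scalar cue, $\sqrt{8D}+5$ heads suffice, even for a continuum of rules, and this order is optimal. For $D=10^6$ this is fewer than 3,000 heads. Such a relation tensor necessarily confuses very different inputs. It can nevertheless be chosen, for each task, so that the inputs it confuses have nearly the same answer.

The closest earlier work concerns networks on sets. Wagstaff et al. (2022) found the latent dimension needed by Deep Sets on scalar inputs. Syed et al. (2026) proved lower bounds for vector inputs and for $k$-ary Janossy pooling, through a larger indexed class of models. Those papers treat objects of one common dimension, which by our theorem is a regime with no saving in the order of growth. Krieg et al. (2024) showed that a few continuous measurements can locate a high-dimensional vector if they are chosen adaptively, whereas our relations are computed simultaneously. For three objects, our model is a continuous version of simultaneous-message communication (Babai et al., 2003; Pudlák et al., 1997). Related lower bounds assume smooth messages (Abelson, 1980) or bounded precision (Sanford et al., 2023). To our knowledge, the sublinear universal constructions and the matching geometric-mean lower bound are new. We credit borrowed techniques where they are used.

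## 2. The Relational Bottleneck Framework

### 2.1. Relation tensors and their width

Fix $m\ge3$ and integers $D_1\ge\dots\ge D_m\ge1$. The $i$th object lies in $\mathcal X_i=[-1,1]^{D_i}$, and a *task* is a continuous real function on $\mathcal X=\prod_i\mathcal X_i$. A token from a finite vocabulary of any size can be regarded as an object of dimension one. Objects carry their type or position, so a relation may treat different positions differently.

A *relation tensor of width $h$* is a map

$$R(x)=\big[r_{ij}(x_i,x_j)\big]_{i,j=1}^m\in\mathbb R^{m\times m\times h},\tag{2.1}$$

where each $r_{ij}:\mathcal X_i\times\mathcal X_j\to\mathbb R^h$ is continuous. A *bottleneck of width $h$* is a function $G\circ R$ with $G$ continuous and real-valued. Let

$$h^\star=h^\star(D_1,\dots,D_m)$$

be the least $h$ such that every task is a uniform limit of bottlenecks of width $h$. Both $R$ and $G$ may depend on the task and on the accuracy.

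The following standard observation lets us dispense with $G$.

**Lemma 2.1** (Existence of a readout)**.** *Suppose that $|f(x)-f(x')|<\epsilon$ whenever $R(x)=R(x')$. Then $\|f-G\circ R\|_\infty\le\epsilon$ for some continuous $G$.*

*Proof.* By compactness there is $\eta>0$ such that $\|R(x)-R(x')\|<\eta$ implies $|f(x)-f(x')|<\epsilon$. Cover $R(\mathcal X)$ by finitely many open balls of radius $\eta$ with centers $R(x^l)$. Take continuous functions $\chi_l\ge0$, supported in these balls, that sum to one on $R(\mathcal X)$. Then $G=\sum_l f(x^l)\chi_l$ has the required property. □

### 2.2. Abstractors as bottlenecks

An Abstractor head computes $\langle\phi(o),\psi(o')\rangle$ for every pair of objects $o,o'$. Here $\phi,\psi$ are neural networks on the disjoint union $\mathcal O=\bigsqcup_i\mathcal X_i$, placed in Euclidean space by padding each object with zeros and appending its position. The resulting tensor passes through an activation and mixes input-independent symbols $s_j$ into abstract states $\sum_jR[i,j]s_j$, which are processed by a feedforward network.

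**Proposition 2.2** (Heads and width)**.** *If a continuous model accesses its objects only through a total of $h$ relation heads, it is a bottleneck of width $h$. Conversely, every bottleneck of width $h$ is a uniform limit of one-layer Abstractors with $h$ heads followed by a feedforward readout.*

*Proof.* For the first claim, stack the heads into $R$ and let $G$ be the rest of the model.

For the second, the $r_{ij}$ together define $h$ continuous functions on $\mathcal O\times\mathcal O$. By the Stone–Weierstrass theorem, each is a uniform limit of inner products of continuous finite-dimensional feature maps. These maps can be approximated by neural networks (Hornik et al., 1989). With the identity activation and standard basis vectors as symbols, the abstract states are the rows of $R$. Let the feedforward network approximate the identity, and let the readout approximate $G$ on a compact neighborhood of $R(\mathcal X)$. □

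The first claim covers chains of Abstractors that compute relations on relations, with any decoder that attends only to abstract states. Only heads applied to the original objects are counted. It does not cover an encoder that mixes the objects before the bottleneck.

**Remark 2.1.** Our constructions use only the entries with $i<j$, so they can also be realized by symmetric heads, with $\phi=\psi$. Give each pair $i<j$ its own block of features, vanishing at all other positions. A softmax activation is harmless as well. Add one private feature per position to make $\|\phi\|^2$ a constant $C$. Then the ratio of the $(i,j)$ and $(i,i)$ attention weights is $\exp(r_{ij}-C)$, from which the readout recovers $r_{ij}$.

## 3. Function classes

**Theorem 3.1** (Width of a universal relational bottleneck)**.** *Let*

$$\Phi=\max\Big\{D_1^{\frac{m-2}{m-1}},\ \min\big\{D_2,\sqrt{D_1D_3}\big\}\Big\}.$$

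*Then*

$$\frac{\Phi}{4m}\ \le\ h^\star\ \le\ 3m\,\Phi.\tag{3.1}$$

*Moreover, for each $1\le h<\Phi/(4m)$ there is a task with values in $[-1,1]$ on which every bottleneck of width $h$ has uniform error at least $1$.*

Below the threshold, then, no model does better in the worst case than the constant zero. Some instances of the theorem, with $1\le e\le D$, are as follows.

| Object dimensions | Order of $h^\star$ |
|---|---|
| $(D,1,1)$ or $(D,D,1)$ | $\sqrt D$ |
| $(D,e,e)$ | $\sqrt D+e$ |
| $(D,D,e)$ | $\sqrt{De}$ |
| $(D,D,1,1)$ | $D^{2/3}$ |

Since $\Phi\ge D_3$, for fixed $m$ we have $h^\star=o(D_1)$ if and only if $D_3=o(D_1)$.

This section proves the upper bound, and Section 4 proves the lower bound. We first build a short relation between a large object and a small one that reveals the large object, except at a few values of the small one. We then use further relations to tabulate the task at those exceptional values.

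Both steps use the following dimension count.

**Lemma 3.2** (General position)**.** *Let $V$ be a finite-dimensional real vector space, and let $(V_p)_{p\in P}$ be a semialgebraic family of linear subspaces. If every $V_p$ has codimension greater than $\dim P$, then $\bigcup_pV_p$ has measure zero.*

*Proof.* The semialgebraic set $\{(p,v):v\in V_p\}$ has dimension at most $\dim P+\max_p\dim V_p<\dim V$. Projection does not increase dimension (Bochnak et al., 1998). □

We also use the fact that polynomials of degree at most $n$ can take arbitrary values at any $n+1$ distinct points of a Euclidean space.

### 3.1. Relations that rarely fail to encode an object

For a subset $\mathcal B$ of a product, write $\mathcal B(x)=\{z:(x,z)\in\mathcal B\}$. The next construction uses shifted grids, in the spirit of Kolmogorov (1957) and Ostrand (1965), with the shift chosen by the second object.

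**Lemma 3.3** (Codes with few exceptions)**.** *Let $D,e\ge1$ and $t\ge0$ be integers, let $\delta>0$, and let $Z$ be a cube of dimension at most $e$. Put $s=e+\lfloor D/(t+1)\rfloor$. There are a continuous map $c:[-1,1]^D\times Z\to\mathbb R^{2s+2}$ and a closed set $\mathcal B\subset[-1,1]^D\times Z$ such that:*

1. *$|\mathcal B(x)|\le t$ for every $x$;*
2. *if $z\notin\mathcal B(x)$ and $c(x,z)=c(x',z)$, then $\|x-x'\|_\infty\le\delta$.*

*Proof.* If $s\ge D$, let $c(x,z)$ be $x$ padded with zeros and take $\mathcal B=\emptyset$. Assume now that $s<D$.

*The shifts.* We choose polynomials $\theta_1,\dots,\theta_D$ on $Z$, of degree at most $t$, for which the following configuration does not exist: distinct points $z_0,\dots,z_t\in Z$ and sets $I_0,\dots,I_t\subset[D]$ of size $s+1$ with

$$\theta_a(z_i)=\theta_a(z_j)\quad\text{whenever }a\in I_i\cap I_j.\tag{3.2}$$

Fix the sets and the points. If $a$ belongs to $n_a$ of the sets, then (3.2) imposes $\max(n_a-1,0)$ independent linear conditions on $\theta_a$. The total codimension is at least

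$$(t+1)(s+1)-D>(t+1)e.$$

The points vary in a set of dimension at most $(t+1)e$, and there are finitely many choices of the sets. By Lemma 3.2, almost every $\theta$ is suitable. After rescaling, we may assume $|\theta_a|<1/2$ on $Z$.

*The exceptional set.* Put $w=x/\delta+\theta(z)$. Let $\gamma(x,z)$ be the $(s+1)$st smallest of the numbers $\operatorname{dist}(w_a,\mathbb Z)$, $a\in[D]$. This function is continuous, so $\mathcal B=\{\gamma=0\}$ is closed.

Suppose that $\mathcal B(x)$ contains distinct points $z_0,\dots,z_t$. For each $i$, choose a set $I_i$ of $s+1$ integer coordinates of $w(x,z_i)$. For $a\in I_i\cap I_j$, the difference $\theta_a(z_i)-\theta_a(z_j)$ is an integer in $(-1,1)$, hence zero. This is the excluded configuration (3.2), which proves property 1.

*The code.* Let $Q\subset\mathbb R^D$ be the set of vectors with at most $s$ non-integer coordinates. A difference of two members of $Q$ is an integer vector plus a vector supported on at most $2s$ coordinates. It therefore lies in one of countably many linear subspaces of dimension at most $2s+1$. Almost every linear map $L:\mathbb R^D\to\mathbb R^{2s+1}$ is injective on each of these subspaces, and hence on $Q$. Fix such an $L$ and define

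$$p_a(x,z)=\frac12\int_{-\gamma}^{\gamma}\lfloor w_a+u\rfloor\,du,\qquad c=(\gamma,Lp).\tag{3.3}$$

This map is continuous, because the floor function has a continuous indefinite integral.

Suppose $\gamma>0$. Then $p_a/\gamma$ is an average of $\lfloor w_a+u\rfloor$ over a symmetric interval, so it lies in $[w_a-1,w_a]$. It is an integer if $\operatorname{dist}(w_a,\mathbb Z)\ge\gamma$, which holds for all but at most $s$ coordinates. Thus $p/\gamma\in Q$, and $c$ determines $p/\gamma$. If $c(x,z)=c(x',z)$, it follows that $\|w(x,z)-w(x',z)\|_\infty\le1$. This is property 2. □

### 3.2. Tabulating a task on the exceptional inputs

The exceptional values move with $x$, and they may merge, disappear or exchange places. We therefore cannot simply list the answers in a fixed order, and we interpolate them instead.

Let $K$ be a compact metric space and let $Z=Z_1\times\dots\times Z_q$, where each $Z_j$ is a cube of dimension at most $e$. Let $\mathcal B_j\subset K\times Z_j$ be closed sets with $|\mathcal B_j(x)|\le t$ for all $x$, where $t\ge1$. Call $(x,z)$ *exceptional* if $z_j\in\mathcal B_j(x)$ for every $j$.

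**Lemma 3.4** (Interpolation on moving grids)**.** *Let $f:K\times Z\to\mathbb R$ be continuous and let $\epsilon>0$.*

*(a) For $N=t^q+qte$, there are continuous $\mu:K\to\mathbb R^N$ and $\psi:Z\to\mathbb R^N$ such that, at every exceptional point,*

$$|f(x,z)-\langle\mu(x),\psi(z)\rangle|<\epsilon.$$

*(b) For $N=t^{q-1}+e$, there are continuous $\mu_j:K\times Z_j\to\mathbb R^N$ and $\psi_j:Z\to\mathbb R^N$ such that, at every exceptional point,*

$$\Big|f(x,z)-\sum_{j=1}^q\langle\mu_j(x,z_j),\psi_j(z)\rangle\Big|<\epsilon.$$

Part (a) rests on a grid version of the classical $k$-regular maps (Borsuk, 1957). In part (b), each table sees one of the small objects, and this removes the product $te$ from the cost.

*Proof.* In case (a), let $W$ be the space of functions $\langle\nu,\psi(z)\rangle$ with $\nu\in\mathbb R^N$. In case (b), let $W$ be the space of functions $\sum_j\langle\nu_j(z_j),\psi_j(z)\rangle$ with $\nu_j:Z_j\to\mathbb R^N$ continuous. Take the coordinates of $\psi$, or of the $\psi_j$, to be polynomials of degree at most $t^q$. We claim that, for almost every choice, $W$ interpolates arbitrary data on every grid $B=B_1\times\dots\times B_q$ with $B_j\subset Z_j$ and $|B_j|\le t$.

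If interpolation fails on $B$, some unit vector $\lambda\in\mathbb R^B$ is orthogonal to all restrictions of members of $W$. By shrinking the $B_j$, we may assume that $\lambda$ does not vanish identically on any slice $\{z\in B:z_j=\zeta\}$ with $\zeta\in B_j$. For fixed sizes $t_j=|B_j|$, such pairs $(B,\lambda)$ are parametrized by a semialgebraic set of dimension at most

$$e\sum_jt_j+\prod_jt_j-1.\tag{3.4}$$

In case (a), orthogonality says that $\sum_{z\in B}\lambda_z\psi(z)=0$. These are $N$ independent linear conditions on $\psi$, and $N$ exceeds (3.4).

In case (b), the values of $\nu_j$ on $B_j$ are arbitrary, so orthogonality says that

$$\sum_{z\in B:\ z_j=\zeta}\lambda_z\psi_j(z)=0\qquad\text{for all }j\text{ and all }\zeta\in B_j.$$

These $N\sum_jt_j$ scalar conditions are independent. Indeed, different $j$ involve different polynomials, and for a fixed $j$ the slices are disjoint and each carries a nonzero coefficient. Since $t^{q-1}\sum_jt_j\ge\prod_jt_j$, the number of conditions again exceeds (3.4). Lemma 3.2, applied to the finitely many choices of sizes, proves the claim.

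For each $x\in K$, choose $g_x\in W$ that equals $f(x,\cdot)$ on $\prod_j\mathcal B_j(x)$. The set of exceptional $(x',z)$ with $|f(x',z)-g_x(z)|\ge\epsilon$ is compact, and its projection to $K$ omits $x$. Let $U_x$ be the complement of this projection. Choose a finite subcover $U_{x^l}$ and a subordinate partition of unity $\chi_l$. Then

$$\sum_l\chi_l(x)\,g_{x^l}(z)$$

is within $\epsilon$ of $f$ at every exceptional point. By linearity in $\nu$, or in the $\nu_j$, it has the required form. □

### 3.3. Assembling the relation tensor

**Proposition 3.5** (Two universal constructions)**.** *For every integer $t\ge0$,*

$$h^\star\le 4D_2+2+\frac{2D_1}{t+1}+t^{m-2},\tag{3.5}$$

$$h^\star\le\max\Big\{3D_3+2+\frac{2D_1}{t+1},\ \ (2t)^{m-2}+2(m-2)tD_3\Big\}.\tag{3.6}$$

*Proof.* Fix a task $f$ and $\epsilon>0$. Choose $\delta>0$ so that $\|x-x'\|_\infty\le\delta$ implies $|f(x)-f(x')|<\epsilon$. Relations not specified below are zero, and the others are padded to a common width. If $t=0$, there are no exceptional inputs and the maps $\mu,\mu_j$ are omitted.

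*One large object.* For each $j\ge2$, apply Lemma 3.3 to $\mathcal X_1\times\mathcal X_j$ with $e=D_2$, obtaining $c_j$ and $\mathcal B_j$. Apply Lemma 3.4(b) with $K=\mathcal X_1$, $q=m-1$ and these exceptional sets. Put

$$r_{1j}(x_1,x_j)=\big(x_j,\ c_j(x_1,x_j),\ \mu_j(x_1,x_j)\big),\qquad j\ge2.$$

The width is at most the right side of (3.5).

Suppose $R(x)=R(x')$. Then $x_j=x_j'$ for all $j\ge2$. If either input is not exceptional, one of the codes gives $\|x_1-x_1'\|_\infty\le\delta$, so $|f(x)-f(x')|<\epsilon$. If both are exceptional, the approximant of Lemma 3.4(b) takes the same value at both, so $|f(x)-f(x')|<2\epsilon$. Lemma 2.1 now proves (3.5).

*Two large objects.* For $i\in\{1,2\}$ and $j\ge3$, apply Lemma 3.3 to $\mathcal X_i\times\mathcal X_j$ with $e=D_3$, obtaining $c_{ij}$ and $\mathcal B_{ij}$. Let $K=\mathcal X_1\times\mathcal X_2$ and

$$\mathcal B_j(x_1,x_2)=\mathcal B_{1j}(x_1)\cup\mathcal B_{2j}(x_2).$$

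This defines closed sets whose slices have at most $2t$ points. Apply Lemma 3.4(a) with $q=m-2$ and with $2t$ in place of $t$. Put

$$r_{12}=\mu(x_1,x_2),\qquad r_{ij}=\big(x_j,\ c_{ij}(x_i,x_j)\big)\quad(i\le2<j).$$

The width is at most the right side of (3.6).

Suppose $R(x)=R(x')$. Then $x_j=x_j'$ for all $j\ge3$. If either input is not exceptional, there is a $j$ for which both $c_{1j}$ and $c_{2j}$ succeed, so $\|x-x'\|_\infty\le\delta$. If both are exceptional, the approximant of Lemma 3.4(a) agrees at the two inputs. In either case $|f(x)-f(x')|<2\epsilon$, and Lemma 2.1 applies. □

*Proof of the upper bound in Theorem 3.1.* If $D_2\le\sqrt{D_1D_3}$, take $t=\lfloor D_1^{1/(m-1)}\rfloor$ in (3.5). This gives

$$h^\star\le4D_2+2+3D_1^{\frac{m-2}{m-1}}\le9\Phi.$$

Otherwise, put $\rho=D_1/\Phi=\min\{D_1^{1/(m-1)},\sqrt{D_1/D_3}\}$ and take $t=\lfloor\rho/2\rfloor$ in (3.6). The first term is at most $3D_3+2+4\Phi\le9\Phi$. The second is at most $\rho^{m-2}+(m-2)\rho D_3\le(m-1)\Phi$. Finally, $\max\{9,m-1\}\le3m$. □

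**Remark 3.1.** For dimensions $(D,D,1)$, taking $t=\lfloor\sqrt{D/2}\rfloor$ in (3.6) gives the bound $\sqrt{8D}+5$ from the introduction. In this construction the relations involving the cue depend on the task only through the resolution $\delta$. Only the relation between the pictures and the readout are otherwise specific to the task.

## 4. Hard tasks

Say that a task $f:\mathcal X\to[-1,1]$ *defeats width $h$* if, for every relation tensor $R$ of width $h$, there are inputs with

$$R(x)=R(x'),\qquad f(x)=1,\qquad f(x')=-1.$$

Every bottleneck of width $h$ then has error at least $1$ on $f$. It is enough to define such a task on a closed subset of $\mathcal X$ and find the two inputs there, since the Tietze theorem extends it.

### 4.1. Warm up: Looking up a coordinate

In the first task, the smaller objects jointly name a coordinate of the largest. This is the addressing argument of Babai et al. (2003) and Pudlák et al. (1997). The Borsuk–Ulam theorem takes the place of counting, as is customary for continuous encodings (DeVore et al., 1989).

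**Proposition 4.1** (Addressing)**.** *Let $n=\lceil D_1^{1/(m-1)}\rceil$. If $(2(m-1)n+1)h<D_1$, then some task defeats width $h$.*

*Proof.* Choose $n$-point sets $V_j\subset\mathcal X_j$ for $j\ge2$ and a surjection $\iota:V_2\times\dots\times V_m\to[D_1]$. On $\mathcal X_1\times V_2\times\dots\times V_m$, let $f(x)$ be coordinate $\iota(x_2,\dots,x_m)$ of $x_1$.

Given $R$, map $x_1$ to the list consisting of $r_{11}(x_1,x_1)$ and all $r_{1j}(x_1,v)$ and $r_{j1}(v,x_1)$ with $j\ge2$ and $v\in V_j$. This list has fewer than $D_1$ real entries. By the Borsuk–Ulam theorem, it agrees at some pair $\pm x_1$ on the boundary of $\mathcal X_1$. Choose the other objects to address a coordinate of $x_1$ with absolute value one. □

### 4.2. Evaluating a relation supplied as an object

In the second task, one object is a sparse matrix $Y$, and the model must evaluate the bilinear relation $x^\top Yz$ between two others.

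The proof uses the cohomological index method of Fadell and Husseini (1988). Let

$$\Sigma=\partial[-1,1]^{n+1}\times\partial[-1,1]^{k+1},$$

and let $\Gamma=\{\pm1\}^2$ act by $(x,\zeta)\mapsto(\sigma x,\tau\zeta)$. The quotient is $\mathbb{RP}^n\times\mathbb{RP}^k$, with cohomology ring

$$H^*(\Sigma/\Gamma;\mathbb F_2)=\mathbb F_2[\xi,\eta]/(\xi^{n+1},\eta^{k+1}).\tag{4.1}$$

Say that a continuous real function $g$ on an invariant subset has *type* $\xi$, $\eta$ or $\xi+\eta$ if $g(\sigma x,\tau\zeta)$ equals $g(x,\zeta)$ times $\sigma$, $\tau$ or $\sigma\tau$, respectively. Such a function is a section of a line bundle on the quotient whose first Stiefel–Whitney class is its type.

Triangulate $\Sigma/\Gamma$ and lift the triangulation to $\Sigma$. We use three standard facts (Hatcher, 2002; Milnor and Stasheff, 1974).

* **(T1)** If finitely many functions with types have no common zero on an invariant subcomplex $A$, then the product of their types restricts to zero on $A/\Gamma$. This is the vanishing of the top Stiefel–Whitney class of a bundle with a nowhere zero section.
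* **(T2)** If two subcomplexes cover $\Sigma/\Gamma$, the product of a class vanishing on the first and a class vanishing on the second is zero.
* **(T3)** A class of degree $d$ that vanishes on the $d$-skeleton of a complex vanishes on the complex.

**Proposition 4.2** (Bilinear evaluation)**.** *Let $h\ge1$ and $t=\lceil(2h+1)/D_3\rceil$. If*

$$8h<D_2\qquad\text{and}\qquad(4t+2m-3)h<D_1,\tag{4.2}$$

*then some task defeats width $h$.*

*Proof.* Put $k=2h$, $n=D_1-1$ and $\ell=(2m-5)h$.

*Step 1: The task.* Let $\mathcal Y$ be the set of $(n+1)\times(k+1)$ matrices with at most $2k+1$ nonzero entries, whose absolute values sum to one. This is a finite simplicial complex of dimension at most $2k$, so it embeds in $\mathbb R^{4k+1}$. Since $4k+1\le D_2$, we may identify it with a closed subset of $\mathcal X_2$. The notation $-Y$ always refers to negation of the matrix.

Partition $[k+1]$ into blocks $J_1,\dots,J_t$ of size at most $D_3$. Identify the disjoint union $\mathcal Z=\bigsqcup_a[-1,1]^{J_a}$ with a closed subset of $\mathcal X_3$. For $z\in\mathcal Z$, let $\bar z\in\mathbb R^{k+1}$ be its extension by zeros. For $\zeta\in[-1,1]^{k+1}$, let $\zeta^a\in\mathcal Z$ be its restriction to $J_a$, so that $\zeta=\sum_a\overline{\zeta^a}$.

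Fix any objects after the third at zero. On $\mathcal X_1\times\mathcal Y\times\mathcal Z$, define

$$f(x,Y,z)=\operatorname{clip}_{[-1,1]}\big(2t\,x^\top Y\bar z\big).$$

Let $R$ have width $h$. The difference $R(x,Y,z)-R(-x,Y,z)$ is supported on the first row and column. Collect its entries $(1,2)$ and $(2,1)$ into $u(x,Y)\in\mathbb R^k$. Collect its entries $(1,3)$ and $(3,1)$ into $v(x,z)\in\mathbb R^k$, and the rest of that row and column into $w(x)\in\mathbb R^\ell$. All three maps are odd in $x$, as is $f$. It suffices to find a common zero of $u,v,w$ with $|x^\top Y\bar z|\ge1/(2t)$. Suppose that there is none.

*Step 2: Two disjoint sets.* Define compact invariant subsets of $\Sigma$ by

$$M=\big\{(x,\zeta):\ w(x)=0,\ \ v(x,\zeta^a)=v(x,(-\zeta)^a)=0\text{ for all }a\big\},$$

$$M'=\big\{(x,\zeta):\ u(x,Y)=0\text{ for some }Y\in\mathcal Y\text{ with }|x^\top Y\zeta|\ge\tfrac12\big\}.$$

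If $|x^\top Y\zeta|\ge1/2$, then $|x^\top Y\overline{\zeta^a}|\ge1/(2t)$ for some $a$. Our supposition therefore gives $M\cap M'=\emptyset$.

Subdivide the triangulation until every closed simplex of $\Sigma$ has diameter at most $1/4$ in the maximum norm, and none meets both $M$ and $M'$. Let $A$ be the union of the closed simplices that meet $M$, and let $A'$ be the union of those that do not. These invariant subcomplexes cover $\Sigma$, and

$$A\cap M'=\emptyset,\qquad A'\cap M=\emptyset.$$

*Step 3: A class that vanishes on $A'$.* The set $M$ is the common zero set of the coordinates of

$$w(x),\qquad v(x,\zeta^a)+v(x,(-\zeta)^a),\qquad v(x,\zeta^a)-v(x,(-\zeta)^a)\qquad(a\in[t]).$$

Their types are $\xi$, $\xi$ and $\xi+\eta$, respectively. By (T1),

$$\xi^{\ell+tk}(\xi+\eta)^{tk}=0\quad\text{on }A'/\Gamma.\tag{4.3}$$

*Step 4: A class that vanishes on $A$.* At each vertex $(x,\zeta)$, choose indices with $|x_i|=|\zeta_j|=1$, using the same indices throughout each orbit. Assign to the vertex the signed matrix unit $Y(x,\zeta)=x_i\zeta_jE_{ij}$. If $(x',\zeta')$ lies in a simplex containing this vertex, then

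$$x'^\top Y(x,\zeta)\,\zeta'=(x_ix_i')(\zeta_j\zeta_j')\ge\tfrac9{16}.\tag{4.4}$$

In particular, two vertices of one simplex never receive opposite matrices.

Extend $Y$ affinely, in barycentric coordinates, over the $2k$-skeleton. Each value is a convex combination of at most $2k+1$ signed matrix units without cancellation, so it belongs to $\mathcal Y$. The extension satisfies

$$Y(\sigma x,\tau\zeta)=\sigma\tau\,Y(x,\zeta),\qquad x^\top Y(x,\zeta)\,\zeta\ge\tfrac9{16},$$

where the inequality follows by averaging (4.4).

Since $A$ avoids $M'$, the vector $u(x,Y(x,\zeta))$ is nonzero throughout the $2k$-skeleton of $A$. Hence the maps

$$u_\pm(x,\zeta)=u\big(x,Y(x,\zeta)\big)\pm u\big(x,-Y(x,\zeta)\big)$$

have no common zero there. Under $(\sigma,\tau)$, the map $u_+$ is multiplied by $\sigma$ and the map $u_-$ by $\sigma\cdot\sigma\tau=\tau$. Their coordinates thus have types $\xi$ and $\eta$. By (T1), the class $\xi^k\eta^k$ vanishes on the $2k$-skeleton of $A/\Gamma$. Its degree is $2k$, so (T3) gives

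$$\xi^k\eta^k=0\quad\text{on }A/\Gamma.\tag{4.5}$$

*Step 5: The contradiction.* By (T2), the product of the classes in (4.3) and (4.5) is zero. Since $\eta^{k+1}=0$, this product equals

$$\xi^{\ell+(2t+1)k}\,\eta^k=\xi^{(4t+2m-3)h}\,\eta^k.$$

By (4.2), the exponent of $\xi$ is at most $n$. The class is therefore nonzero in (4.1), a contradiction. □

**Remark 4.1.** Step 4 selects the matrix only on a skeleton of dimension $4h$. This is why the second object needs only $O(h)$ dimensions, however large the first object is.

### 4.3. Combining the two tasks

*Proof of the lower bound in Theorem 3.1.* Let $1\le h<\Phi/(4m)$. We show that some task defeats width $h$.

Suppose first that $\Phi=D_1^{(m-2)/(m-1)}$. With $n$ as in Proposition 4.1, we have $n\le2D_1^{1/(m-1)}$, and so

$$(2(m-1)n+1)h\le4mD_1^{1/(m-1)}h<D_1.$$

Proposition 4.1 applies.

Otherwise $\Phi=\min\{D_2,\sqrt{D_1D_3}\}$, and then $8h<D_2$. The integer $t$ in Proposition 4.2 is at most $2h/D_3+1$. Using $\Phi\le\sqrt{D_1D_3}\le D_1$ and $m\ge3$, we obtain

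$$(4t+2m-3)h\le\frac{8h^2}{D_3}+(2m+1)h<\Big(\frac1{2m^2}+\frac{2m+1}{4m}\Big)D_1<D_1.$$

Proposition 4.2 applies. □

## 5. Discussion

For a fixed number of objects, we have determined the width of a universal relational bottleneck up to constant factors, for every choice of object dimensions. Only the three largest dimensions matter. With at most two large objects, pairwise relations can discard almost all of the input's dimensions without excluding any task. Below the threshold there are tasks on which they fail completely, and computing relations on relations afterward cannot repair the loss.

The theorem also puts a price on reusing relations across tasks. A single fixed tensor that serves every task at every accuracy must be injective, which forces $m^2h\ge\sum_iD_i$. For two pictures and a scalar cue, fixing all the relations in advance thus raises the number of heads from order $\sqrt D$ to order $D$.

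The constructions concern expressive power. The code in Lemma 3.3 packs a fine grid into few real numbers, and we give no bound on the size or conditioning of the networks that realize it. One natural next question is how $h^\star$ changes under a constraint on Lipschitz constants. Another is the exact dependence on $m$, since the two sides of (3.1) differ by a factor of order $m^2$.
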